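# Minimax Rates, Phase Transitions and Suboptimality of EM Algorithm for Mixing Weights in Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately the mixing weights of symmetric two-component Mixed Linear Regression (2MLR) can be estimated when the regression parameters are unknown and the sample size $n$ is proportional to the dimension $d$. Luo and Hashemi gave a dimension-free guarantee for the Expectation-Maximization (EM) algorithm in the noiseless setting with $n\gtrsim d$. For every signal-to-noise ratio (SNR) $\eta$ and every noncritical ratio $n/d$, we prove a lower bound at each value of the weights and construct one estimator that attains it up to constants. The worst-case rate is $n^{-1/2}$ above $n/d=\frac12(1+\eta^{-2})^2$ and $n^{-1/4}$ below it. The smallest detectable minority weight has an exponent that varies continuously with $\eta$ and $n/d$. For example, without noise and for $d/9<n<d$, this weight is of order $(\sqrt{\log n}/n)^{2/(1+\sqrt{d/n})}$. Finally, we show that EM is polynomially suboptimal at finite SNR. Started at the ground truth, it can erase a component whose weight is estimable with vanishing relative error.

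## I. Introduction

The symmetric 2MLR model is
$$y=s\langle x,\theta^*\rangle+\varepsilon,\qquad x\sim\mathcal N(0,I_d),\quad \varepsilon\sim\mathcal N(0,\sigma^2),\tag{1}$$
where the latent sign $s$ equals $+1$ and $-1$ with probabilities $\pi^*(1)$ and $\pi^*(2)$, and $x,\varepsilon,s$ are independent. We observe $n$ i.i.d. pairs $(x_i,y_i)$. Exchanging the labels if necessary, we write $\pi^*=(1-p,p)$ with minority weight $p\in[0,\frac12]$.

Luo and Hashemi [1] analyze EM when both $\theta^*$ and $\pi^*$ are unknown. For $\sigma=0$ and $n\gtrsim d\vee\log\frac1\delta$, their finite-sample theorem bounds the error of the weights by an optimization term plus
$$\mathcal O\left(\frac{\log(1/\delta)/n}{\log\big(1+\log(1/\delta)/(np)\big)}\wedge\sqrt{\frac{\log(1/\delta)}{n}}\right),\tag{2}$$
where $\delta$ is the failure probability per iteration. For fixed $\delta$ and $p\ge 1/n$, this is of order $p\wedge n^{-1/2}$. The bound does not involve $d$, and it improves as the weights become unbalanced.

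We ask three questions about it. Down to which sample size and SNR does the rate $n^{-1/2}$ survive? What is the best possible dependence on $p$? Does EM attain it?

### A. Motivation

**Detection of a Rare Component.** Deciding whether a second component is present is a test of $p=0$. The smallest $p$ for which this is possible is the detection limit of the experiment.

**Phase Retrieval with Unreliable Signs.** Model (1) is linear regression at $p=0$ and real phase retrieval at $p=\frac12$. Estimating $p$ near $\frac12$ tells us whether the recorded signs carry any information.

### B. Problem Setup and EM Updates

Fix $\kappa\in(0,\infty)$ and $\eta\in(0,\infty]$, and let $d=\lfloor n/\kappa\rfloor$ with $n\to\infty$. We scale the responses so that
$$\lambda:=\frac1{1+\eta^{-2}},\qquad\sigma^2=1-\lambda,\qquad\theta^*\in\Theta_n:=\Big\{\theta:\ \big|\|\theta\|^2-\lambda\big|\le 10\lambda/\sqrt d\Big\}.$$
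Estimators may use $\kappa$ and $\eta$ and may be randomized. The direction of $\theta^*$ is unrestricted. Its squared norm is known to order $n^{-1/2}$, which is the accuracy of the estimate $\frac1n\sum_i y_i^2-\sigma^2$.

Since the noise is symmetric, we can write $y_i=s_i\tilde y_i$, where $\tilde y_i=\langle x_i,\theta^*\rangle+\sigma\xi_i$ and $\xi_i\sim\mathcal N(0,1)$ is independent of $(x_i,s_i)$. We call $\tilde y_i$ the *clean* response.

Let $X$ have rows $x_i^\top$. With $\pi^t=(1-p^t,p^t)$, the finite-sample EM updates of [1] read
$$\ell_i^t=-\frac{2y_i\langle x_i,\theta^t\rangle}{\sigma^2},\qquad w_i^t=\frac{p^te^{\ell_i^t}}{1-p^t+p^te^{\ell_i^t}},$$
$$p^{t+1}=\frac1n\sum_iw_i^t,\qquad\theta^{t+1}=(X^\top X)^{-1}\sum_i(1-2w_i^t)y_ix_i.\tag{3}$$

### C. Related Works

Statistical guarantees and minimax rates for the regression parameters of 2MLR appear in [4]–[6]. Unknown weights were treated in [1], [2]. In fixed dimension with both weights positive, joint asymptotic normality is proved in [3]. For two Gaussian components, [7] analyzes the weight iteration with the mean held fixed. We know of no earlier minimax result for the weights of 2MLR with $n\asymp d$.

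For sparse mixtures with a known null distribution, the tail of the likelihood ratio determines the detection exponent [8]–[10]. Extensions cover correlated noise [11] and correlated Gaussian pairs [12]. Here the null involves $d\asymp n$ unknown parameters, and this changes the exponent.

The ratio $\frac12(1+\eta^{-2})^2$ is the spectral weak-recovery threshold of Mondelli and Montanari [13], who built on [14]. We use their theorem for one upper bound. The bias of likelihood methods when $n\asymp d$ is well known in logistic regression [15].

Several of our tools are borrowed:

- Equation (4) below is the Tse–Hanly equation [16].
- The covariance identity in Appendix A is familiar from cross-validation [17].
- Second-moment control of posterior overlaps follows [13], [18].
- Averaging over extra observations resembles the pinning argument of [19].
- The estimator uses a moment statistic of the type in [20] and a selection rule in the spirit of [21].

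### D. Main Contributions

Let $q\in(0,\lambda]$ be the smaller root of
$$q(1-q)=\kappa\lambda(\lambda-q),\tag{4}$$
and set
$$\alpha:=\frac{1+q^{-1/2}}2,\qquad\kappa_c:=\frac1{2\lambda^2}=\frac{(1+\eta^{-2})^2}2 .$$
The number $q$ is the fraction of the variance of $\tilde y$ that Bayes linear regression explains from $n$ clean samples. Define $\mathcal I(p)$ and $p_n$ by the following table.

| | $\mathcal I(p)$ | $p_n$ |
|---|---|---|
| $q<1/9$ $\ (\alpha>2)$ | $1$ | $n^{-1/2}$ |
| $q=1/9$ $\ (\alpha=2)$ | $\sqrt{\log(1/p)}$ | $n^{-1/2}(\log n)^{-1/4}$ |
| $1/9<q<1$ $\ (1<\alpha<2)$ | $p^{\alpha-2}/\sqrt{\log(1/p)}$ | $(\sqrt{\log n}/n)^{1/\alpha}$ |

The optimal rate at weight $p$ is
$$r_n(p):=\frac1{\sqrt{n\,\mathcal I(p\vee p_n)}}\times\begin{cases}1,&\kappa>\kappa_c,\\[2pt] \big((1-2p)\vee n^{-1/4}\big)^{-1},&\kappa<\kappa_c.\end{cases}\tag{5}$$

- **Lower Bound:** No estimator improves on $r_n(p)$ locally at any $p$ (Theorem 7).
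- **Matching Estimator:** One estimator attains $r_n(p)$ for all $p\in[0,\frac12]$ (Theorem 8).
- **Suboptimality of EM:** For $1/8<\eta^2<\infty$ and all large $\kappa$, there is a range of $p$ in which EM started at the truth misses this rate by a power of $n$ (Theorem 9).

We assume throughout that $\kappa\ne\kappa_c$ and $q<1$. The second condition means that $\eta<\infty$ or $\kappa<1$.

The noiseless case with $\kappa>1$ is elementary. For a nonconstant sign vector $e$, the vector $(e_i\tilde y_i)_i$ is not parallel to $X\theta^*$. It therefore almost surely misses the column space of $X$, which is spanned by $X\theta^*$ and $d-1$ independent Gaussian vectors. So the labels are determined up to a global sign, and the rate is the binomial rate $\sqrt{p/n}+1/n$.

### E. Notations

We write $\beta=1-2p$. The constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $(\kappa,\eta)$, and $n$ is sufficiently large. Directly from the table,
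$$\mathcal I(a)\lesssim\mathcal I(t)\lesssim\frac at\,\mathcal I(a)\quad(0<t\le a\le\tfrac12),\qquad np_n^2\,\mathcal I(p_n)\asymp1.\tag{6}$$

We write $Z=\mathcal O_L(t)$ if, for every $k$, $(\mathbb E\|Z\|^k)^{1/k}\le C_kt$ for all $n\ge n_k$, uniformly in the remaining parameters. Such bounds multiply, by Hölder's inequality. An event is *negligible* if its probability is $\mathcal O(n^{-k})$ for every $k$.

Let $\Pi=\mathcal N(0,\lambda I_d/d)$. Chebyshev's inequality gives $\Pi(\Theta_n)\ge49/50$.

### F. Organization

Section II studies a leave-one-out version of the EM weight update. Section III gives the lower bound. Section IV gives the matching upper bound and the example for EM. The proofs for these sections are in Appendices A, B and C, respectively.

## II. Leave-One-Out Weight Update and Its Properties

This section has two parts. The first treats a single observation with a fixed predictor. The second inserts a predictor fitted on the other observations.

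For $a\in(0,\frac12]$ let
$$\Psi_a(w)=\frac{e^w-1}{1-a+ae^w},\qquad\Lambda_a(w)=1+(e^w\wedge a^{-1}).$$
The weight update in (3) is $p^{t+1}-p^t=p^t(1-p^t)\frac1n\sum_i\Psi_{p^t}(\ell_i^t)$. We will use the elementary bounds
$$|\Psi_a|\le a^{-1}\wedge2\Lambda_a,\qquad0\le\Psi_a'\le4\Lambda_a,\qquad\Lambda_a(w+r)\le e^{|r|}\Lambda_a(w).\tag{7}$$

For $\omega=(\tau,A,B)$, let $(Y,h)$ be centered Gaussian with variances $\tau,B$ and covariance $A$. Let $s$ be an independent sign with $\mathbb P(s=-1)=p$. Put
$$W=-\frac{2sYh}{1-q},\qquad m_a(p,\omega)=\mathbb E\Psi_a(W),\qquad\omega^*=(1,q,q).$$

**Lemma 1 (Moments of the Weight Update).** *There are $\epsilon_0>0$ and $\varrho>1$ such that the following hold for $0\le p\le4a\wedge\frac12$ and for $\omega$ in the ball $\mathcal B_a$ of radius $\epsilon_0/\log(e/a)$ around $\omega^*$:*

1. *$\mathbb E\Lambda_a(W)^2\lesssim\mathcal I(a)$ and $\mathbb E\Lambda_a(W)^\varrho\lesssim1$;*
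2. *$\|\nabla_\omega m_a(p,\omega)\|\lesssim1$ and $\partial_pm_a(p,\omega)\gtrsim\mathcal I(a)$;*
3. *$m_a(a,\omega^*)=0$.*

**Remark.** At $\omega^*$, the variable $W$ is the exact log-likelihood ratio between the two labels. Under the majority label, $e^W$ has tail index $\alpha$. Its variance is infinite exactly when $q\ge1/9$, which explains the three rows of the table.

For $S\subseteq[n]$ and responses $v_S$, define the ridge fit
$$K_S=\sigma^2I+\tfrac\lambda dX_SX_S^\top,\qquad\hat\theta_S=\tfrac\lambda dX_S^\top K_S^{-1}v_S,\qquad\Gamma_S=\tfrac\lambda dI-\tfrac{\lambda^2}{d^2}X_S^\top K_S^{-1}X_S.$$
The *clean fit* uses $v=\tilde y$, and the *raw fit* uses $v=y$. For the clean fit, $\hat\theta_S$ and $\Gamma_S$ are the posterior mean and covariance of $\theta^*\sim\Pi$. For $j\notin S$ put
$$V_{S,j}=\sigma^2+x_j^\top\Gamma_Sx_j,\qquad\omega_S=\big(\|\theta^*\|^2+\sigma^2,\ \langle\theta^*,\hat\theta_S\rangle,\ \|\hat\theta_S\|^2\big).$$
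The subscripts $-i$ and $-ij$ stand for $[n]\setminus\{i\}$ and $[n]\setminus\{i,j\}$.

Let $B_n$ be the value of $\mathbb E\|\hat\theta_{[n]}\|^2$ for the raw fit at $p=\frac12$ and $\|\theta^*\|^2=\lambda$. It depends only on $(n,\kappa,\eta)$. Set
$$\bar\omega(p)=\big(1,\ \beta q,\ \beta^2q+(1-\beta^2)B_n\big).$$
Below, $\bar\omega$ means $\bar\omega(p)$ for the raw fit and $\omega^*$ for the clean fit. In the next two statements, $\theta^*$ is either a fixed point of $\Theta_n$ or drawn from $\Pi$.

**Lemma 2 (Stability of the Ridge Fit).** *For either fit,*
$$\hat\theta_S=\mathcal O_L(1),\qquad V_{S,j}^{-1}=\mathcal O_L(1),\qquad\hat\theta_{S\cup\{j\}}-\hat\theta_S=\mathcal O_L(n^{-1/2}).$$
*If $|S|\ge n-2$, then $V_{S,j}=1-q+\mathcal O_L(n^{-1/2})$ and $\omega_S=\bar\omega+\mathcal O_L(n^{-1/2})$.*

In particular $B_n\lesssim1$. We can therefore fix $a_0\le1/8$ such that $\bar\omega(p)$ lies within half the radius of $\mathcal B_a$ from $\omega^*$ whenever $a\le a_0$ and $p\le4a$.

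**Proposition 3 (Statistical Error of the Leave-One-Out Update).** *Let $n^{-2}\le a\le\frac12$ and $p\le4a\wedge\frac12$. For the raw fit assume also $a\le a_0$. Let*
$$W_i=-\frac{2y_i\langle x_i,\hat\theta_{-i}\rangle}{1-q}.$$
*For any random variables $R_i=\mathcal O_L(n^{-1/2})$, with arbitrary dependence on the data,*
$$\mathbb E\Big(\frac1n\sum_{i=1}^n\Psi_a(W_i+R_i)-m_a(p,\bar\omega)\Big)^2\lesssim\frac{\mathcal I(a)}n.$$

**Remark.** Each summand is heavy-tailed and depends on the whole sample. Nevertheless, the bound has the same order as for independent summands. The reason is that the cross terms involve only the bounded $\varrho$-th moment from Lemma 1.

## III. Minimax Lower Bound for Mixing Weights

This section has two parts. The first bounds the information about $p$ at every weight. The second improves the bound near balanced weights when $\kappa<\kappa_c$. Together they give Theorem 7.

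**Proposition 4 (Information Bound at Every Weight).** *Let $\bar P_p$ be the law of the sample when $\theta^*\sim\Pi$. For $0\le p<p'\le\frac12$,*
$$\mathrm{TV}(\bar P_p,\bar P_{p'})\le\frac1n+C\int_p^{p'}\sqrt{n\,\mathcal I(t)}\,\mathrm dt.$$

**Remark.** Revealing $\theta^*$ would give a weaker bound, with $\lambda$ in place of $q$. The proof instead reveals, for each $i$ separately, the labels of all observations other than $i$.

**Lemma 5 (Fisher Information with a Random Nuisance Parameter).** *Let $u$ have a law that does not depend on $\beta$. Given $u$, let $D_1,D_2,\dots$ be i.i.d. with density $g_{u,\beta}$ and uniformly bounded scores $\zeta_i=\partial_\beta\log g_{u,\beta}(D_i)$. Let $\mathsf J_n$ be the Fisher information about $\beta$ in $(D_1,\dots,D_n)$, and let $F_N=\mathbb E\big(\mathbb E[\zeta_1\mid D_1,\dots,D_N]\big)^2$. Then for $N>n$,*
$$\mathsf J_n\le\Big(N+\frac{N^2}{N-n}\Big)F_N.$$

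**Proposition 6 (Information Bound near Balanced Weights).** *Let $\kappa<\kappa_c$, and let $P^\circ_\beta$ be the law of the sample when $\theta^*$ is uniform on the sphere of radius $\sqrt\lambda$. There is $\beta_0>0$ such that, for $0\le\beta<\beta'\le\beta_0$,*
$$\mathrm{TV}(P^\circ_\beta,P^\circ_{\beta'})\lesssim\sqrt n\,(\beta'-\beta)\,(\beta'\vee n^{-1/4}).$$

**Remark.** A direct second-moment comparison with pure noise works only for $\beta\lesssim n^{-1/4}$. Lemma 5 covers the whole range, because it needs only a bound on the posterior overlap.

**Theorem 7 (Local Minimax Lower Bound).** *There is $c>0$ with the following property. For all large $n$ and every $p\in[0,\frac12]$, there is $p'\in[0,\frac12]$ with $|p'-p|=c\,r_n(p)$ such that every estimator $\hat p$ satisfies*
$$\max_{t\in\{p,p'\}}\ \sup_{\theta^*\in\Theta_n}\mathbb P_{\theta^*,t}\Big(|\hat p-t|\ge\frac c2\,r_n(p)\Big)\ge\frac13.$$

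**Remark.** At $p=\frac12$, the theorem shows that no algorithm can satisfy (2) for all weights when $\kappa<\kappa_c$. At $p=0$ it gives the detection limit $r_n(0)\asymp p_n$. Since $q\le\lambda$, this limit is polynomially larger than the noiseless limit $1/n$ at every finite SNR, however large $n/d$ is.

## IV. Matching Estimator and Suboptimality of EM

This section has two parts. The first shows that the lower bound is attained. The second shows that EM does not attain it.

**Theorem 8 (Adaptive Upper Bound).** *There is an estimator $\hat p$ with the following property. For every $\delta>0$ there is $C_\delta$ such that, for all large $n$,*
$$\sup_{p\in[0,1/2]}\ \sup_{\theta^*\in\Theta_n}\mathbb P_{\theta^*,p}\big(|\hat p-p|>C_\delta\,r_n(p)\big)\le\delta.$$

**Remark.** If $q>1/9$ and $p=n^{-\gamma}$ with $0<\gamma<1/\alpha$, then $r_n(p)$ is polynomially smaller than (2), even in the presence of noise. In the noiseless setting $q=\kappa\wedge1$, and there are four regimes.

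| $\kappa=n/d$ | rate at $p=0$ | rate at $p=\frac12$ |
|---|---|---|
| $(0,\frac19)$ | $n^{-1/2}$ | $n^{-1/4}$ |
| $(\frac19,\frac12)$ | $(\sqrt{\log n}/n)^{2/(1+\kappa^{-1/2})}$ | $n^{-1/4}$ |
| $(\frac12,1)$ | $(\sqrt{\log n}/n)^{2/(1+\kappa^{-1/2})}$ | $n^{-1/2}$ |
| $(1,\infty)$ | $n^{-1}$ | $n^{-1/2}$ |

**Theorem 9 (EM Erases an Estimable Component).** *Let $1/8<\eta^2<\infty$ and $\alpha_\infty=\frac12(1+\sqrt{1+\eta^{-2}})\in(1,2)$. Fix $\gamma$ in the nonempty interval*
$$\tfrac12\vee(2-\alpha_\infty)<\gamma<1/\alpha_\infty,$$
*and let $p=n^{-\gamma}$ and $\|\theta^*\|^2=\lambda$. For every sufficiently large fixed $\kappa$ there is $c_0=c_0(\kappa,\eta,\gamma)>0$ such that, with probability tending to one:*

1. *the iteration (3) started at $(\theta^0,p^0)=(\theta^*,p)$ satisfies $p^{t+1}\le(1-c_0)p^t$ for all $t\ge1$, so that $\pi^t\to(1,0)$;*
2. *the estimator of Theorem 8 satisfies $|\hat p-p|\le n^{-c_0}p$.*

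**Remark.** An example is $\eta=1$ and $p=n^{-4/5}$. The limiting error of EM is $p$, which is the order of (2). So at finite SNR this part of (2) cannot be improved for EM, although another estimator improves it.

The cause is that each response enters its own fitted value with leverage $d/n$. This pushes the average likelihood ratio below one by a constant. The leave-one-out update removes the effect.

## V. Conclusion

We determined the local minimax rate for the mixing weights of 2MLR with $n\asymp d$, including the logarithmic factors. A uniform $n^{-1/2}$ guarantee is possible above $\kappa_c$ and impossible below it. The best dependence on the minority weight is given by (5), and EM can miss it by a power of $n$. We have not determined the sharp constants, the rate near balanced weights at $\kappa=\kappa_c$, or the noiseless case $\kappa=1$.

## Appendix A. Leave-One-Out Weight Update and Its Properties

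### A. Proof of Lemma 1

The density of a product of correlated Gaussians is classical. It shows that $W$ has density $(1-p)f_\omega(w)+pf_\omega(-w)$, where
$$f_\omega(w)=\frac{\sqrt{b_2^2-b_1^2}}\pi e^{-b_1w}K_0(b_2|w|),\qquad(b_1,b_2)=\frac{1-q}{2(\tau B-A^2)}\big(A,\sqrt{\tau B}\big),$$
and $K_0$ is the modified Bessel function of the second kind.

At $\omega^*$ we have $(b_1,b_2)=(\frac12,\alpha-\frac12)$, so $f_{\omega^*}(-w)=e^wf_{\omega^*}(w)$. Hence $m_a(a,\omega^*)=\int(e^w-1)f_{\omega^*}=0$, which is part 3.

Let $\ell=\log(e/a)$. For small $\epsilon_0$, on $\mathcal B_a$ we have $b_1\ge\frac14$, and $b_2+b_1$ and $b_2-b_1$ lie within $\frac{\alpha-1}4\wedge\frac1\ell$ of $\alpha$ and $\alpha-1$, respectively. The asymptotics of $K_0$ give $f_\omega(\pm w)\asymp w^{-1/2}e^{-(b_2\pm b_1)w}$ for $w\ge1$. Therefore
$$f_\omega(w)\asymp w^{-1/2}e^{-\alpha w},\qquad f_\omega(-w)\asymp w^{-1/2}e^{-(\alpha-1)w}\qquad(1\le w\le\ell).$$

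*Part 1.* Since $p\le4a$, the density of $W$ is $\lesssim w^{-1/2}e^{-\alpha w}$ on $[1,\ell]$, and $\mathbb P(W>\ell)\lesssim\ell^{-1/2}a^\alpha$. Moreover $\int_1^\ell e^{(2-\alpha)w}w^{-1/2}\mathrm dw\asymp\mathcal I(a)$. Thus
$$\mathbb E\Lambda_a(W)^2\lesssim1+\mathcal I(a)+\ell^{-1/2}a^{\alpha-2}\lesssim\mathcal I(a).$$
Take $\varrho=(1+\alpha)/2$. Since $p\Lambda_a\le8$,
$$\mathbb E\Lambda_a(W)^\varrho\le\int(1+e^w)^\varrho f_\omega(w)\,\mathrm dw+8\int(1+e^w)^{\varrho-1}f_\omega(-w)\,\mathrm dw\lesssim1.$$

*Part 2.* The bound $t|K_0'(t)|\lesssim(1+t)K_0(t)$ gives $\|\nabla_\omega f_\omega(w)\|\lesssim(1+|w|)f_\omega(w)$. By Hölder's inequality, $\|\nabla_\omega m_a\|\lesssim\mathbb E[\Lambda_a(W)(1+|W|)]\lesssim1$. Finally,
$$\partial_pm_a=\int_0^\infty\big(\Psi_a(w)-\Psi_a(-w)\big)(1-e^{-2b_1w})f_\omega(-w)\,\mathrm dw.$$
The integrand is nonnegative, and it is $\gtrsim e^{(2-\alpha)w}w^{-1/2}$ on $[1,\ell]$. ∎

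### B. Proof of Lemma 2

*Basic bounds.* We have $0\preceq\Gamma_S\preceq\frac\lambda dI$ and $\|\hat\theta_S\|^2\le\frac\lambda dv_S^\top K_S^{-1}v_S$. If $\sigma>0$, the first two claims follow at once.

If $\sigma=0$, then $d-|S|\asymp n$. The matrix $d\,\Gamma_S$ is a projection of rank $d-|S|$, so $d\,V_{S,j}\sim\chi^2_{d-|S|}$. Let $Z$ be the restriction of $X_S$ to $(\theta^*)^\perp$. It is a standard Gaussian matrix independent of $v_S$, and
$$\|\hat\theta_S\|^2\le v_S^\top(ZZ^\top)^{-1}v_S\overset{\rm law}=\|v_S\|^2/\chi^2_{d-|S|}.$$
The first two claims follow in this case too.

*Adding one observation.* The rank-one update formulas are
$$\hat\theta_{S\cup\{j\}}=\hat\theta_S+\Gamma_Sx_j\frac{v_j-\langle x_j,\hat\theta_S\rangle}{V_{S,j}},\qquad\Gamma_{S\cup\{j\}}=\Gamma_S-\frac{\Gamma_Sx_jx_j^\top\Gamma_S}{V_{S,j}}.$$
The scalar fraction in the first formula is $\mathcal O_L(1)$. Since $x_j$ is independent of $(\theta^*,\hat\theta_S,\Gamma_S)$,
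$$\Gamma_Sx_j=\mathcal O_L(n^{-1/2}),\qquad\langle\theta^*,\Gamma_Sx_j\rangle=\mathcal O_L(n^{-1}),\qquad\langle\hat\theta_S,\Gamma_Sx_j\rangle=\mathcal O_L(n^{-1}).$$
This proves the third claim. It also shows that $\omega_S$ and $\operatorname{tr}\Gamma_S$ change by $\mathcal O_L(n^{-1})$ when one observation is added. Burkholder's inequality for the Doob martingale then gives
$$\omega_S=\mathbb E[\omega_S\mid\theta^*]+\mathcal O_L(n^{-1/2}),\qquad\operatorname{tr}\Gamma_S=\mathbb E\operatorname{tr}\Gamma_S+\mathcal O_L(n^{-1/2}).\tag{8}$$

*The variance.* Let $t=\mathbb E\operatorname{tr}\Gamma_{[n]}$. By (8) and concentration of Gaussian quadratic forms, $V_{S,j}=\sigma^2+t+\mathcal O_L(n^{-1/2})$ when $|S|\ge n-2$.

If $\sigma=0$, then $t=1-n/d=\lambda-q+\mathcal O(1/n)$. If $\sigma>0$, then $\Gamma_{[n]}^{-1}=\frac d\lambda I+\sigma^{-2}X^\top X$. Multiply by $\Gamma_{[n]}$, take traces, and use the update formula to get
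$$d=\frac d\lambda\operatorname{tr}\Gamma_{[n]}+\sum_j\Big(1-\frac{\sigma^2}{V_{-j,j}}\Big).$$
Taking expectations gives $t/\lambda+\kappa t/(\sigma^2+t)=1+\mathcal O(n^{-1/2})$. The left side has slope at least one in $t$, and by (4) it equals one at $t=\lambda-q$. In both cases $t=\lambda-q+\mathcal O(n^{-1/2})$, which gives the claim for $V_{S,j}$.

*The mean of $\omega_S$.* It suffices to treat $S=[n]$. By linearity in $v$ and rotation invariance, $\mathbb E[\omega_S\mid\theta^*]$ is an affine function of $\|\theta^*\|^2$ with bounded coefficients. Its value at $\|\theta^*\|^2=\lambda$ is therefore its average under $\Pi$. For the clean fit under $\Pi$,
$$\mathbb E\langle\theta^*,\hat\theta_S\rangle=\mathbb E\|\hat\theta_S\|^2=\lambda-t=q+\mathcal O(n^{-1/2}).$$
For the raw fit, use $\mathbb Es_i=\beta$ and $\mathbb Es_is_j=\beta^2+(1-\beta^2)\mathbf 1_{i=j}$. The two means become $\beta q$ and $\beta^2q+(1-\beta^2)B_n$, up to $\mathcal O(n^{-1/2})$. Since $\|\theta^*\|^2=\lambda+\mathcal O_L(n^{-1/2})$, the claim follows from (8). ∎

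### C. Proof of Proposition 3

Drop the subscript $a$. The quantities $|\Psi|$, $\Lambda$ and $|m|$ are at most $2n^2$, so negligible events may be ignored. The point $\bar\omega$ is at distance $\gtrsim1/\log n$ from the complement of $\mathcal B_a$. By Lemma 2, all $\omega_{-i}$ and $\omega_{-ij}$ lie in $\mathcal B_a$ outside a negligible event.

For $i\ne j$, let $W_{i|j}$ be $W_i$ with $\hat\theta_{-ij}$ in place of $\hat\theta_{-i}$. Since $x_i$ is independent of both fits, $W_i-W_{i|j}=\mathcal O_L(n^{-1/2})$.

Given $\theta^*$ and all observations other than $i$, including their labels, $W_i$ has the law of $W$ with parameters $(p,\omega_{-i})$. Given $\theta^*$ and all observations other than $i,j$, the variables $W_{i|j}$ and $W_{j|i}$ are independent copies of $W$ with parameters $(p,\omega_{-ij})$. Lemma 1 gives
$$\mathbb E\Lambda(W_i)^2\lesssim\mathcal I(a),\qquad\mathbb E\big[\Lambda(W_{i|j})^\varrho\Lambda(W_{j|i})^\varrho\big]\lesssim1.$$
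By Hölder's inequality, for any $R,R'=\mathcal O_L(n^{-1/2})$,
$$\mathbb E\big[\Lambda(W_{i|j})\Lambda(W_{j|i})\,|RR'|\big]\lesssim1/n.\tag{9}$$

Write $\Psi(W_i+R_i)-m(p,\bar\omega)=D_i+Z_i+E_i$, where
$$D_i=\Psi(W_i+R_i)-\Psi(W_i),\quad Z_i=\Psi(W_i)-m(p,\omega_{-i}),\quad E_i=m(p,\omega_{-i})-m(p,\bar\omega).$$

*The terms $E_i$.* Lemmas 1 and 2 give $E_i=\mathcal O_L(n^{-1/2})$.

*The terms $D_i$.* Outside a negligible event, $|R_i|\le1$ and $|W_i-W_{i|j}|\le1$. There, (7) gives $|D_i|\lesssim\Lambda(W_i)$ and $|D_i|\lesssim\Lambda(W_{i|j})|R_i|$. Hence $\mathbb ED_i^2\lesssim\mathcal I(a)$, and $\mathbb E|D_iD_j|\lesssim1/n$ by (9).

*The terms $Z_i$.* We have $\mathbb EZ_i^2\lesssim\mathcal I(a)$. Let $Z_{i|j}=\Psi(W_{i|j})-m(p,\omega_{-ij})$. Both $Z_i$ and $Z_{i|j}$ have mean zero given $\theta^*$ and the observations other than $i$, while $Z_{j|i}$ is a function of these. The same holds with $i$ and $j$ exchanged. Therefore
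$$\mathbb EZ_iZ_j=\mathbb E(Z_i-Z_{i|j})(Z_j-Z_{j|i}).$$
Outside a negligible event, $|Z_i-Z_{i|j}|\le\Lambda(W_{i|j})\cdot\mathcal O_L(n^{-1/2})$, by (7), Lemmas 1 and 2, and $\Lambda\ge1$. So $|\mathbb EZ_iZ_j|\lesssim1/n$ by (9).

Each of the three averages thus has second moment $\lesssim(\mathcal I(a)+1)/n\lesssim\mathcal I(a)/n$. ∎

## Appendix B. Minimax Lower Bound for Mixing Weights

### A. Proof of Proposition 4

Let $\phi$ be a function of the sample with values in $[0,1]$, and let $g(t)=\mathbb E_{\bar P_t}\phi$. The labels are independent, so
$$g'(t)=\sum_i\big(\mathbb E[\phi\mid s_i=-1]-\mathbb E[\phi\mid s_i=1]\big).$$
In particular $|g'|\le n$.

In the $i$-th term, condition on $X$ and $(\tilde y_j,s_j)_{j\ne i}$. Then $\tilde y_i\sim\mathcal N(h_i,V_{-i,i})$, where $h_i=\langle x_i,\hat\theta_{-i}\rangle$ uses the clean fit. Let $f_\pm$ be the conditional densities of $y_i$ given also $s_i=\pm1$. They satisfy $f_-/f_+=e^{W_i'}$ with $W_i'=-2y_ih_i/V_{-i,i}$. Hence
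$$f_--f_+=\Psi_t(W_i')\big((1-t)f_++tf_-\big).$$
The last factor is the conditional density of $y_i$, so
$$g'(t)=\mathbb E\Big[\phi\sum_i\Psi_t(W_i')\Big].$$

By Lemma 2, $W_i'-W_i=\mathcal O_L(n^{-1/2})$. Apply Proposition 3 to the clean fit with $a=p=t$, and recall that $m_t(t,\omega^*)=0$. This gives $|g'(t)|\lesssim\sqrt{n\mathcal I(t)}$ for $t\ge n^{-2}$. The interval $[0,n^{-2}]$ contributes at most $1/n$. Integrate and take the supremum over $\phi$. ∎

### B. Proof of Lemma 5

Fix a sample size $k\ge2$. Let $\psi_i=\mathbb E[\zeta_i\mid D_1,\dots,D_k]$, so that the score of the sample is $\sum_i\psi_i$. Let $\psi_{i|j}$ be the same conditional expectation with $D_j$ omitted. Then
$$\mathbb E\psi_i^2=F_k,\qquad\mathbb E(\psi_i-\psi_{i|j})^2=F_k-F_{k-1}.$$

The score $\zeta_i$ has mean zero given $u$ and the other observations. So $\mathbb E\psi_i\psi_{j|i}=\mathbb E\zeta_i\psi_{j|i}=0$. Given $u$ and the observations other than $i,j$, the variables $\psi_{i|j}$ and $\psi_{j|i}$ are i.i.d. So $\mathbb E\psi_{i|j}\psi_{j|i}\ge0$. Therefore
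$$\mathbb E\psi_i\psi_j=\mathbb E(\psi_i-\psi_{i|j})(\psi_j-\psi_{j|i})-\mathbb E\psi_{i|j}\psi_{j|i}\le F_k-F_{k-1}.$$
It follows that $\mathsf J_k\le kF_k+k^2(F_k-F_{k-1})$.

Since $F_k$ is nondecreasing, some $k\in(n,N]$ has $F_k-F_{k-1}\le F_N/(N-n)$. Discarding observations cannot increase Fisher information, so $\mathsf J_n\le\mathsf J_k$. ∎

### C. Proof of Proposition 6

Assume first that $\lambda<1$. Write $\theta^*=\sqrt\lambda\,u$ and $Q=\mathcal N(0,I_{d+1})$. By Mehler's formula, the density of $(x,\tilde y)$ with respect to $Q$ is $\sum_k\lambda^{k/2}H_k(y)H_k(\langle x,u\rangle)$, where the $H_k$ are the orthonormal Hermite polynomials.

Let $e_u$ and $o_u$ be the sums over even and odd $k$. Then $|o_u|\le e_u$, and one observation has density $g_{u,\beta}=e_u+\beta o_u$. For $\beta\le\frac12$ its score is bounded by $2$. With $t=\langle u,u'\rangle$,
$$\mathbb E_Qe_ue_{u'}=\frac1{1-\lambda^2t^2},\qquad\mathbb E_Qo_uo_{u'}=\frac{\lambda t}{1-\lambda^2t^2},\qquad\mathbb E_Qe_uo_{u'}=0.\tag{10}$$
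Choose $\epsilon\in(0,1)$ with $2(1+\epsilon)\kappa\lambda^2<1$. Put $N=\lfloor(1+\epsilon)n\rfloor$ and $m=N-1$.

*Step 1: $F_N$ is controlled by the overlap.* Let $\bar e,\bar o$ be the averages of $e_u,o_u$ over the posterior given $m$ observations. Then
$$F_N=\mathbb E\int\frac{\bar o^2}{\bar e+\beta\bar o}\,\mathrm dQ\le2\,\mathbb E\int\frac{\bar o^2}{\bar e}\,\mathrm dQ.$$
If $\bar e\ge\frac12$, then $\bar o^2/\bar e\le2\bar o^2$. Otherwise $\bar o^2/\bar e\le\bar e\le2(\bar e-1)^2$. Let $T$ be the inner product of two independent posterior draws. By (10),
$$F_N\le4\,\mathbb E\int\big(\bar o^2+(\bar e-1)^2\big)\mathrm dQ=4\,\mathbb E\frac{\lambda T}{1-\lambda T}\le4\,\mathbb E\frac{|T|}{1-|T|}.\tag{11}$$

*Step 2: the overlap is small.* Let $L_u=\prod_{i\le m}g_{u,\beta}(x_i,y_i)$ and $L=\mathbb E_uL_u$. For $z\in(0,1)$ and independent uniform $u,u'$, put
$$G=\mathbb E_{u,u'}\big[\mathbf 1_{|\langle u,u'\rangle|>z}L_uL_{u'}\big]\le L^2.$$
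Then $\mathbb P(|T|>z)=\mathbb E_Q[G/L]\le\mathbb E_Q\sqrt G\le\sqrt{\mathbb E_QG}$. By (10),
$$\mathbb E_QG\le\sqrt d\int_{z<|t|<1}\Big(\frac{1+\beta^2\lambda t}{1-\lambda^2t^2}\Big)^m(1-t^2)^{(d-3)/2}\,\mathrm dt.$$
We bound the integrand using three facts:

- $1-\lambda^2t^2\ge(1-t^2)^{\lambda^2}$, by Bernoulli's inequality;
- $(d-3)/2-m\lambda^2\ge3c_1n$ for some $c_1>0$, by the choice of $\epsilon$;
- $(1+\beta^2\lambda t)^m\le e^{2n\beta^2|t|}\le(1-t^2)^{-c_1n}$ whenever $|t|\ge2\beta^2/c_1$.

For $z\ge2\beta^2/c_1$ they give
$$\mathbb E_QG\le\sqrt d\,(1-z^2)^{c_1n}\int_{-1}^1(1-t^2)^{c_1n}\,\mathrm dt\lesssim(1-z^2)^{c_1n}.$$
Choose $\beta_0\le\frac12$ with $2\beta_0^2/c_1\le\frac12$. For $\beta\le\beta_0$,
$$\mathbb E\frac{|T|}{1-|T|}=\int_0^1\frac{\mathbb P(|T|>z)}{(1-z)^2}\,\mathrm dz\lesssim\beta^2+n^{-1/2}.$$

*Step 3: conclusion.* By (11) and Lemma 5, $\mathsf J_n(\beta)\lesssim n(\beta^2+n^{-1/2})$. The claim follows from $\mathrm{TV}(P^\circ_\beta,P^\circ_{\beta'})\le\int_\beta^{\beta'}\sqrt{\mathsf J_n}$.

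If $\lambda=1$, choose $\epsilon$ and $c_1$ for $\lambda=1$. The argument then applies with the same constants to every $\lambda'<1$. Let $\lambda'\uparrow1$ at fixed $n$, and use that total variation is lower semicontinuous under weak convergence. ∎

### D. Proof of Theorem 7

Put $\Delta=c\,r_n(p)$ with $c\le1$. Let $p'=p+\Delta$ if $p\le\frac14$, and $p'=p-\Delta$ otherwise.

Suppose that $\kappa<\kappa_c$ and $\beta<\beta_0/2$. Then $\beta'=\beta+2\Delta\lesssim\beta\vee n^{-1/4}$, and $\beta'\le\beta_0$ for large $n$. Proposition 6 gives total variation $\lesssim c$.

In all other cases $r_n(p)\asymp(n\mathcal I(p\vee p_n))^{-1/2}$, and we use Proposition 4 together with (6).

- If $p\ge p_n$, then $\mathcal I(t)\lesssim\mathcal I(p)$ between $p$ and $p'$. The integral is $\lesssim c$.
- If $p<p_n$, then $\Delta\asymp cp_n$ and $\mathcal I(t)\lesssim(1+p_n/t)\mathcal I(p_n)$. The integral is $\lesssim p_n^{-1}(\Delta+\sqrt{p_n\Delta})\lesssim\sqrt c$.

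For small $c$ and large $n$, the total variation is thus at most $\frac14$ in every case. The events $\{|\hat p-p|<\Delta/2\}$ and $\{|\hat p-p'|<\Delta/2\}$ are disjoint. So one of the two error probabilities, averaged over the prior, is at least $\frac38$. Both priors put mass at least $\frac{49}{50}$ on $\Theta_n$, and $\frac38-\frac1{50}>\frac13$. ∎

## Appendix C. Matching Estimator and Suboptimality of EM

### A. Proof of Theorem 8

All $\mathcal O_{\mathbb P}$ statements in this proof are uniform in $p$ and $\theta^*\in\Theta_n$.

*Step 1: a pilot estimator for $\kappa<\kappa_c$.* Let
$$U=\frac1{n(n-1)}\sum_{i\ne j}y_iy_j\langle x_i,x_j\rangle.$$
We have $\mathbb E[yx]=\beta\theta^*$ and $\mathbb E[y^2xx^\top]\preceq CI$. So $\mathbb EU=\beta^2\|\theta^*\|^2$ and $\operatorname{Var}U\lesssim1/n+d/n^2$. Hence $\hat\beta=\sqrt{(U/\lambda)_+}$ satisfies $\hat\beta^2-\beta^2=\mathcal O_{\mathbb P}(n^{-1/2})$, and
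$$|\hat\beta-\beta|\le\frac{|\hat\beta^2-\beta^2|}\beta\wedge|\hat\beta^2-\beta^2|^{1/2}=\mathcal O_{\mathbb P}\Big(\frac{n^{-1/2}}{\beta\vee n^{-1/4}}\Big).$$

*Step 2: a pilot estimator for $\kappa>\kappa_c$.* We use the following result of Mondelli and Montanari [13, Section 3].

> Let $u$ be a unit vector, $x_i\sim\mathcal N(0,I_d)$ and $G_i=\langle x_i,u\rangle$ for $i\le m$. Let $y_i'$ be drawn from a fixed conditional density given $G_i$. Suppose that $m/d$ converges to a limit larger than $1/\mathbb E\big[(\mathbb E[G^2-1\mid y'])^2\big]$. Then there are a function $\mathcal T$ and $c'>0$ such that the top unit eigenvector $v$ of $\sum_i\mathcal T(y_i')x_ix_i^\top$ satisfies $|\langle v,u\rangle|\ge c'$ with probability tending to one.

Choose $\epsilon>0$ and $\lambda'<\lambda$ with $2(1-\epsilon)\kappa\lambda'^2>1$. For $i\le m=\lceil(1-\epsilon)n\rceil$ set
$$y_i'=\pm\sqrt{\lambda'/\lambda}\;y_i+\sqrt{1-\lambda'/\lambda}\;\xi_i',$$
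with independent uniform signs and independent standard Gaussians $\xi_i'$. The law of these data does not depend on $p$. If $\|\theta^*\|^2=\lambda$, then $\mathbb E[G^2-1\mid y']=\lambda'(y'^2-1)$. This has second moment $2\lambda'^2$, so the cited result applies.

For general $\theta^*\in\Theta_n$, compare with $\sqrt\lambda\,\theta^*/\|\theta^*\|$. The two vectors differ by $\mathcal O(n^{-1/2})$, and the noise variance is $1-\lambda'>0$. So the Kullback–Leibler divergence between the two sample laws is bounded, and the failure probability still tends to zero. Thus $\rho=\langle v,\theta^*\rangle$ satisfies $|\rho|\gtrsim1$ with probability tending to one.

On the remaining observations let $g=\langle x,v\rangle$. Given $v$,
$$\mathbb E[yg]=\beta\rho,\qquad\mathbb E[y^2(g^2-1)]=2\rho^2.$$
Let $M_1,M_2$ be the corresponding sample means, and put $\hat\beta=|M_1|/\sqrt{|M_2|/2}$. Then $\hat\beta-\beta=\mathcal O_{\mathbb P}(n^{-1/2})$.

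In either step set $\check p=(1-\hat\beta)/2$. This estimator attains $r_n(p)$ for all $p$ if $\alpha>2$, and for $p$ bounded away from zero in any case. From now on let $\alpha\le2$.

*Step 3: an estimator at each scale.* Let $\mathcal A=\{2^kp_n:k\ge0\}\cap[0,a_0]$. For $a\in\mathcal A$, use the raw fit to define
$$T_a=\frac1n\sum_i\Psi_a(W_i),\qquad\mu_a(t)=m_a(t,\bar\omega(t)),\qquad\hat p_a=\operatorname*{arg\,min}_{t\in[0,4a]}|T_a-\mu_a(t)|.$$
By Lemma 1, $\mu_a'\ge c\,\mathcal I(a)-C$ on $[0,4a]$. Since $\mathcal I(a)\to\infty$ as $a\to0$, we may decrease $a_0$ so that $\mu_a'\gtrsim\mathcal I(a)$. If $p\le4a$, then $|\mu_a(\hat p_a)-\mu_a(p)|\le2|T_a-\mu_a(p)|$. Proposition 3 and (6) give
$$\mathbb E(\hat p_a-p)^2\lesssim\frac1{n\mathcal I(a)}\lesssim ap_n\qquad(p\le4a).\tag{12}$$

*Step 4: choice of scale.* Let $\hat a$ be the largest $a\in\mathcal A$ with $\hat p_a\ge a$, or $p_n$ if there is none. Let $p\le a_0/2$, $b=p\vee p_n$ and $K\ge2$.

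For $a\ge Kb$, (12) gives $\mathbb P(\hat p_a\ge a)\lesssim p_n/a$. Summing over the grid yields $\mathbb P(\hat a\ge Kb)\lesssim1/K$. There are now two cases.

- If $p<Kp_n$, then on $\{\hat a<Kb\}$ we have $|\hat p_{\hat a}-p|\le4K^2p_n\lesssim K^2r_n(p)$.
- If $p\ge Kp_n$, the grid contains some $a\in(p/4,p/2]$, and (12) gives $\mathbb P(\hat p_a<a)\lesssim1/K$. So $\hat a\in(p/4,Kp)$ with probability $1-\mathcal O(1/K)$. This interval contains $\mathcal O(\log K)$ grid points. At each of them $\mathbb E(\hat p_a-p)^2\lesssim Kr_n(p)^2$, by (12) and (6).

Since $K$ is arbitrary, $\hat p_{\hat a}-p=\mathcal O_{\mathbb P}(r_n(p))$ for $p\le a_0/2$.

Finally, put $\hat p=\hat p_{\hat a}$ if $\check p\le a_0/4$, and $\hat p=\check p$ otherwise. With probability tending to one, $|\check p-p|\le a_0/8$. On this event the first choice occurs only if $p\le a_0/2$, and the second only if $p\ge a_0/8$. In both cases the selected estimator attains $r_n(p)$. ∎

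### B. Proof of Theorem 9

As $\kappa\to\infty$, we have $q\to\lambda$ and $\alpha\to\alpha_\infty$. For large $\kappa$, therefore, $\gamma\alpha<1$ and $r_n(p)/p=n^{-(1-\gamma\alpha)/2+o(1)}$. Part 2 follows from Theorem 8. We prove part 1.

*Step 1: the clean least-squares fit.* Let
$$\epsilon=1/\kappa,\qquad H=X(X^\top X)^{-1}X^\top,\qquad\hat y=H\tilde y,\qquad\bar q=\lambda+\epsilon\sigma^2.$$
The law of the $n\times2$ matrix $Y=(\tilde y,\hat y)$ is invariant under left multiplication by orthogonal matrices. Also $\langle\tilde y,\hat y\rangle=\|\hat y\|^2=\|\tilde y\|^2-\sigma^2\|(I-H)\xi\|^2$. Hence
$$\tfrac1nY^\top Y=\Sigma+\mathcal O_{\mathbb P}(n^{-1/2}),\qquad\Sigma=\begin{pmatrix}1&\bar q\\\bar q&\bar q\end{pmatrix}.$$

In the polar decomposition of $Y$, replace $Y^\top Y$ by an independent Wishart matrix with $n$ degrees of freedom and scale $\Sigma$. This produces a matrix $Y'$ with i.i.d. $\mathcal N(0,\Sigma)$ rows, independent of the labels, such that $Y=Y'(I+\mathcal O_{\mathbb P}(n^{-1/2}))$. The variables $U_i=2Y'_{i1}Y'_{i2}/\sigma^2$ are i.i.d., and $\max_i|2\tilde y_i\hat y_i/\sigma^2-U_i|\to0$ in probability. A Gaussian integral gives
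$$\mathbb Ee^{zU_1}=\Big[1-\frac{4\bar q}{\sigma^2}\,z\big(1+(1-\epsilon)z\big)\Big]^{-1/2}$$
whenever the bracket is positive. In particular,
$$\mathbb Ee^{-U_1}=(1+4\epsilon\bar q/\sigma^2)^{-1/2}=:1-3c_1<1.$$

As $\epsilon\to0$, the bracket tends to $1-4\eta^2z(1+z)$, which is positive for $-\alpha_\infty<z<\alpha_\infty-1$. Fix $b\in(1,\alpha_\infty)$ and $\zeta\in(1-\gamma,\alpha_\infty-1)$. Take $\kappa$ so large that $\mathbb Ee^{-bU_1}$ and $\mathbb Ee^{\zeta U_1}$ are finite and
$$\epsilon':=12\epsilon/\sigma^2<(1-1/b)/9.$$

*Step 2: a good event.* Let $F=\{i:s_i=-1\}$ and
$$E=\big\{i\notin F:\ -U_i>\tfrac18\log n\ \text{ or }\ \ell_i^0>\tfrac14\log n\big\}.$$
With probability tending to one,
$$\max_{i,j}|H_{ij}-\epsilon\mathbf 1_{i=j}|\le\frac{\log n}{\sqrt n},\qquad\max_i\tilde y_i^2\le3\log n,\qquad|F|\vee np^1\le np\log n,\qquad|E|\le n^{8/9}.$$
For the first bound, use that $\langle v,Hv\rangle\sim\mathrm{Beta}(\frac d2,\frac{n-d}2)$ for unit $v$, and apply this to the basis vectors and their normalized sums and differences. The second bound is a Gaussian tail bound. The last two follow from Markov's inequality, since $\mathbb Ep^1=p$, $\mathbb Ee^{-U_1}\le1$ and $\mathbb E[e^{\ell_i^0}\mid s_i=1]=1$.

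Moreover, the following limits hold in probability:
$$\frac1n\sum_ie^{-U_i}\to1-3c_1,\qquad\frac{n^{\epsilon'}}n\sum_{i\in E}e^{-U_i}\to0,\qquad\frac1n\sum_{i\in F}e^{U_i}\to0.\tag{13}$$
The first is the law of large numbers. By Hölder's inequality, the second expression is $\mathcal O_{\mathbb P}(n^{\epsilon'-(1-1/b)/9})$. Since $\zeta<1$, the third is at most $\frac1n(\sum_{i\in F}e^{\zeta U_i})^{1/\zeta}=\mathcal O_{\mathbb P}(n^{(1-\gamma)/\zeta-1})$.

*Step 3: induction on the good event.* Assume that
$$p^t\vee p^{t+1}\le p\log n,\qquad\ell_i^t\le\tfrac14\log n\quad\text{for }i\notin F\cup E.$$
This holds at $t=0$. Put $k_i=1-(1-2w_i^t)s_i\in[0,2]$. Then
$$\langle x_i,\theta^{t+1}\rangle=\hat y_i-\sum_jH_{ij}k_j\tilde y_j,\qquad\sum_jk_j\le2|F|+2np^{t+1}\le4np\log n.$$
Replacing $H_{ij}$ by $\epsilon\mathbf 1_{i=j}$ in this sum changes $\ell_i^{t+1}$ by $\mathcal O(n^{1/2-\gamma}\log^3n)=o(1)$. So, uniformly in $i$ and $t$,
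$$\ell_i^{t+1}=-s_iU_i+2\epsilon s_ik_i\tilde y_i^2/\sigma^2+o(1).$$
There are three kinds of indices.

- For $i\in F$, we get $\ell_i^{t+1}\le U_i+o(1)$.
- For $i\in E$, we get $\ell_i^{t+1}\le-U_i+\epsilon'\log n+o(1)$.
- For all other $i$, we have $k_i=2w_i^t\le4p^tn^{1/4}\le n^{-1/4}$. Hence $\ell_i^{t+1}\le-U_i+o(1)\le\frac14\log n$.

By (13), $\frac1n\sum_ie^{\ell_i^{t+1}}\le1-2c_1$ for large $n$. Therefore
$$p^{t+2}\le\frac{p^{t+1}}{1-p^{t+1}}(1-2c_1)\le(1-c_1)\,p^{t+1}.$$
This closes the induction and proves part 1. ∎

## References

[1] Z. Luo and A. Hashemi, "Structural properties, cycloid trajectories and non-asymptotic guarantees of EM algorithm for mixed linear regression," arXiv:2511.04937, 2025.

[2] Z. Luo and A. Hashemi, "Unveiling the cycloid trajectory of EM iterations in mixed linear regression," *ICML*, 2024.

[3] Z. Luo and A. Hashemi, "Connecting score matching, maximum likelihood, and expectation-maximization in mixed linear regression," arXiv:2609.05688, 2026.

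[4] S. Balakrishnan, M. J. Wainwright, and B. Yu, "Statistical guarantees for the EM algorithm: From population to sample-based analysis," *Ann. Statist.*, 2017.

[5] Y. Chen, X. Yi, and C. Caramanis, "Convex and nonconvex formulations for mixed regression with two components: Minimax optimal rates," *IEEE Trans. Inf. Theory*, 2018.

[6] J. Kwon, N. Ho, and C. Caramanis, "On the minimax optimality of the EM algorithm for learning two-component mixed linear regression," *AISTATS*, 2021.

[7] N. Weinberger and G. Bresler, "The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures," *J. Mach. Learn. Res.*, 2022.

[8] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, 2004.

[9] T. T. Cai, J. Jin, and M. G. Low, "Estimation and confidence sets for sparse normal mixtures," *Ann. Statist.*, 2007.

[10] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Trans. Inf. Theory*, 2014.

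[11] P. Hall and J. Jin, "Innovated higher criticism for detecting sparse signals in correlated noise," *Ann. Statist.*, 2010.

[12] E. Arias-Castro, R. Huang, and N. Verzelen, "Detection of sparse positive dependence," *Electron. J. Statist.*, 2020.

[13] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019; arXiv:1708.05932.

[14] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional non-convex estimation," *Inf. Inference*, 2020.

[15] P. Sur and E. J. Candès, "A modern maximum-likelihood theory for high-dimensional logistic regression," *Proc. Natl. Acad. Sci.*, 2019.

[16] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, 1999.

[17] R. Kumar, D. Lokshtanov, S. Vassilvitskii, and A. Vattani, "Near-optimal bounds for cross-validation via loss stability," *ICML*, 2013.

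[18] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Trans. Inf. Theory*, 2018.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[20] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, 2014.

[21] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, 1991.
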